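# REMOVING ASPECT RATIO IN THE UPDATE TIME AND RECOURSE FOR FULLY DYNAMIC $k$-CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $k$-clustering of at most $n$ points under insertions and deletions. Most algorithms in this model must know the range of distances in advance, and their update time or recourse grows with the aspect ratio $\Delta$. We prove that this dependence can be removed from every such algorithm that accepts weighted points. A deterministic black-box reduction turns any fully dynamic $\alpha$-approximation for aspect ratio $\mathrm{poly}(n/\epsilon)$ into an $(\alpha+\epsilon)$-approximation for arbitrary metrics. Each update costs $O(\log n)$ calls to the given algorithm and $O(k\log^2 n)$ further time in the worst case. The reduction covers $k$-center, $k$-median, $k$-means and all monotone symmetric norms, and it preserves correctness against adaptive adversaries. A variant with aspect ratio $(n/\epsilon)^{O(\log n)}$ also preserves amortized recourse up to a factor $O(\log n)$. As consequences, we obtain a $(2+\epsilon)$-approximation for $k$-center, and constant approximations for $k$-median and $k$-means with $\mathrm{polylog}(n)$ recourse, all with update time $k\cdot\mathrm{polylog}(n)$ for fixed $\epsilon$ and arbitrary $\Delta$. We also give versions for constrained and for Euclidean clustering.

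## 1 INTRODUCTION

Clustering represents a dataset by $k$ centers so that every point is close to one of them. For the $k$-center objective, the farthest-first traversal of Gonzalez (1985) gives a 2-approximation in time $O(nk)$, whatever the magnitudes of the distances. Many other clustering algorithms first guess the scale of the optimum. Their running time then depends on the aspect ratio $\Delta$, the largest distance divided by the smallest nonzero one, which no function of $n$ bounds.

For static inputs there are ways around this. The multi-scaling method (Anonymous, n.d.), which is our starting point, extracts $O(n\log(nd))$ candidate radii from a hierarchical decomposition of a point set in $\mathbb{R}^d$. It then runs a given constrained $k$-center algorithm inside a binary search over these radii. That work notes that radius guessing also underlies fully dynamic algorithms, and it leaves other computational models and the $k$-median and $k$-means objectives open.

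The dependence is more severe in the fully dynamic model. A static binary search pays a factor $\log\log\Delta$. The known dynamic $(2+\epsilon)$-approximations for $k$-center in general metrics keep one data structure per guess, so they pay $\log\Delta$ and need bounds on all future distances (Chan et al., 2018; Bateni et al., 2023). For $k$-median, $\Delta$ also enters the recourse, the number of center changes per update (Bhattacharya et al., 2025a; Fan, 2026).

Two obstacles prevent a direct use of the static method. First, one update can change the optimal scale by an unbounded factor. Consider $k$ distant singletons and a tight group of $n-k$ points. Once a singleton is deleted, the geometry inside the group determines the cost, and a data structure for that scale must already exist. Second, solutions maintained at different scales are unrelated, so each switch between scales may replace all $k$ centers.

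### 1.1 OUR CONTRIBUTION

We show that $O(\log n)$ scales suffice at any moment, provided that they move with the data. The idea is to read a farthest-first order at positions $k-4t$ and $k+5t$. The two radii found there bracket the optimal scale for the next $t$ updates. Points later in the order can be merged, and most earlier points are forced to be centers. Only $O(t)$ points remain undecided, so an instance on them can be replaced every $t$ updates. We nest this construction over all powers of two $t$ and call it *dynamic multi-scaling*.

- **Update time.** Polynomial aspect ratio can be assumed in fully dynamic $k$-clustering, at the price of $\epsilon$ in the ratio and $O(\log n)$ calls per update (Theorem 1). The reduction is deterministic and its bounds hold in the worst case.
- **Recourse.** A second rule for choosing the scale also removes $\Delta$ from amortized recourse (Theorem 2).
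- **Extensions.** With outliers, capacities or group fairness, the reduction needs one additional static computation on $O(k+z)$ weighted points per query, where $z$ is the number of outliers (Theorem 3). In $\mathbb{R}^d$, a randomized version produces instances on a polynomial-size grid and has no additive $k$ in its update time (Theorem 4).

| Problem | Approximation | Update time | Recourse | Ref |
|---|---|---|---|---|
| Any norm objective | $\alpha$ | $T(n,\Delta)$ | $\rho(n,\Delta)$ | given algorithm |
| | $\alpha+\epsilon$ | $O((T(2n,\Delta_0)+k\log n)\log n)$ | - | Theorem 1 |
| | $\alpha+\epsilon$ | $O((T(2n,\Delta_1)+k\log n)\log n)$ | $O((\rho(2n,\Delta_1)+1)\log n)$ | Theorem 2 |
| $k$-center | $2+\epsilon$ | $O(\epsilon^{-1}(k+\log n)\log n\log\Delta)$ | - | Bateni et al. (2023) |
| | $O(1)$ | $k\cdot\mathrm{polylog}(n)$ | $O(1)$ | Grilnberger & Skarlatos (2026) |
| | $2+\epsilon$ | $O(\epsilon^{-1}(k+\log n)\log^2 n\log(n/\epsilon))$ | - | Corollary 1 |
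| $k$-median, $k$-means | $O(1)$ | $k\cdot\mathrm{polylog}(n\Delta)$ | $\mathrm{polylog}(n\Delta)$ | Bhattacharya et al. (2025a) |
| | $O(1)$ | $k\cdot\mathrm{polylog}(n)$ | $\mathrm{polylog}(n)$ | Corollary 2 |

Table 1: Fully dynamic clustering in general metrics, with $\Delta_0=(n/\epsilon)^{O(1)}$ and $\Delta_1=(n/\epsilon)^{O(\log n)}$.

Table 1 lists the consequences. In general metrics, $\Omega(k)$ time per update is necessary (Bateni et al., 2023), so the update times in both corollaries are optimal up to $\mathrm{polylog}(n)$ factors for fixed $\epsilon$. Appendix A.1 reviews earlier algorithms and the ideas that we borrow.

## 2 PRELIMINARIES

The input $P$ is a subset of a metric space with distance $\delta$. It starts empty, and each update inserts or deletes one point. Time $s$ is the moment after the $s$-th update. We know a bound $n\ge\max\{k,2\}$ on $|P|$. Distance queries and arithmetic operations take unit time. Each inserted point receives a new identifier. We write $[m]=\{1,\dots,m\}$.

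**Definition 1.** *$k$-clustering.* Let $f$ be a monotone symmetric norm on finitely supported vectors, normalized so that $\|\cdot\|_\infty\le f\le\|\cdot\|_1$. Put $\mathrm{cost}(P,C)=f\big((\delta(p,C))_{p\in P}\big)$, where a point of integer weight $w$ contributes $w$ equal entries. Let $\mathrm{OPT}$ be the minimum cost over $C\subseteq P$ with $|C|\le k$.

The norms $\ell_\infty$, $\ell_1$ and $\ell_2$ give $k$-center, $k$-median and the square root of $k$-means. Weights have no effect on $k$-center.

**Definition 2.** *Base algorithm.* A base algorithm $\mathcal{A}$ maintains an $\alpha$-approximate solution, for a constant $\alpha\ge1$, under insertions and deletions of integer-weighted points. When the total weight is at most $N$ and all nonzero distances lie in a known range $[1,\Delta]$, its update time is $T(N,\Delta)$ and its amortized recourse is $\rho(N,\Delta)$.

For a collection $S$ of points, let $\sigma(S)$ be the largest $r$ such that some $k+1$ members of $S$ have pairwise distances at least $r$. Set $\sigma(S)=0$ if $|S|\le k$, and abbreviate $\sigma=\sigma(P)$. Two of any $k+1$ points share a nearest center, and the first $k$ points of a farthest-first order cover $P$ with radius at most $\sigma$. Hence

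$$\sigma/2\le \mathrm{OPT}\le n\sigma. \tag{1}$$

For $0<\epsilon\le1$ we fix

$$m=\lceil\log_2 n\rceil+2,\qquad H=3^m,\qquad K=\lceil 16\alpha n/\epsilon\rceil,\qquad \Lambda=KH^2.$$

All of these are $(n/\epsilon)^{O(1)}$.

## 3 ASPECT RATIO INDEPENDENT METHODS FOR FULLY DYNAMIC CLUSTERING

Section 3.1 builds a hierarchy of summaries and attaches instances of bounded aspect ratio to it. Sections 3.2 and 3.3 give two rules for choosing an instance, and Section 3.4 treats the extensions. The proofs of the lemmas are in the appendix.

### 3.1 THE DYNAMIC MULTI-SCALING TECHNIQUE

The hierarchy has levels $0,\dots,m$, with parameters $t_i=2^{m-1-i}$ for $i<m$ and $t_m=0$. In particular $t_1\ge n$. Each *node* $v$ holds a set $U_v$ of *locations*, a subset $F_v\subseteq U_v$, and a number $b_v$. A location is a point, with its identifier, that belonged to $P$ at some time. Level 0 has one permanent node, with $U=P$, $F=\emptyset$ and $b=\infty$.

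**Schedule.** On a level $i\ge1$ with parameter $t\ge1$, a node is born at each time divisible by $t$. On level $m$, a node is born at every time. A node born at time $\tau$ is *ready* during $[\tau+t,\tau+4t]$, and the node of level 0 is always ready. The *source* of a node is the youngest node of the previous level that is ready at time $\tau$. We regard $P$ as empty at negative times, so sources always exist.

The source is ready throughout $[\tau,\tau+4t]$. This is clear on levels 1 and $m$. On the other levels the source is born after $\tau-4t$ and lives for $8t$ steps.

**Birth.** A node $v$ with source $u$ is obtained by applying Algorithm 1 to the state of $u$ at time $\tau$. The numbers $a_v,b_v,c_v$ never change afterwards.

---
**Algorithm 1** Reduce$(U_u,F_u,b_u,t)$

1. Split $U_u$ into $g=\max\{1,\lceil t/k\rceil\}$ blocks whose sizes differ by at most one.
2. In each block, list the members of $F_u$ first. Then repeatedly list a location that is farthest from those already listed in the block.
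3. Give key $\infty$ to the members of $F_u$ and to the first location of each block. The key of any other location is its distance to the earlier locations of its block.
4. Sort $U_u$ as $x_1,x_2,\dots$ by nonincreasing key, consistently with the order in each block. Let $\kappa_j$ be the key of $x_j$, with $\kappa_j=0$ for $j>|U_u|$.
5. Set $U_v=\{x_j:j\le k+5t\}$ and $a_v=\kappa_{k+5t+1}$. Each $x\in U_u$ becomes a *child* of the nearest member of $U_v$ in its block, which is taken to be $x$ itself if $x\in U_v$.
6. If $k>4t$, set $F_v=\{x_j:j\le k-4t\}$ and $c_v=\kappa_{k-4t+1}$. Otherwise set $F_v=\emptyset$ and $c_v=\infty$.
7. Set $b_v=\min\{b_u,c_v\}$.
---

**Updates.** An inserted point becomes a new location of $U_v\setminus F_v$, whose only child is its copy in $U_u$. A location that loses its last child is removed from $U_v$ and $F_v$. Thus an update adds or removes at most one location per node. We say that $y$ is *below* $x$, and $x$ is *above* $y$, if $y$ is reached from $x$ by zero or more child steps. The weight of $x$ is the number of points of $P$ below it.

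**Lemma 1.** *Let $v$ have parameter $t$, source $u$ and birth time $\tau$. The following hold throughout $[\tau,\tau+4t]$.*

1. *$|U_v|\le k+9t$ and $|U_v\setminus F_v|\le13t$. The members of $F_v$ have pairwise distances at least $b_v$. If $c_v>0$, then $|F_v|\ge k-8t$.*
2. *Each location of $U_v$ is within distance $a_v<\infty$ of its children. Also $a_v\le c_v$, with equality if $t=0$.*
3. *$\min\{a_v,b_u\}\le\sigma(U_u)\le2c_v$.*

The *chain* $v_0,\dots,v_m$ at time $s$ consists of the level-$m$ node born at $s$ and its iterated sources. All of them are ready. We index their data by level and put

$$A_0=0,\qquad A_i=\max\{a_1,\dots,a_i\}.$$

Every point of $P$ is within distance $mA_i$ of the location above it in $U_i$. The sequence $A_i$ is nondecreasing, the sequence $b_i=\min\{c_1,\dots,c_i\}$ is nonincreasing, and $b_m\le A_m$. The next lemma shows that the two sequences cross near $\sigma$.

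**Lemma 2.** *For every $i\in[m]$, we have $\sigma\le H\max\{A_{i-1},b_i\}$. If $A_{i-1}<b_{i-1}$, then both $A_{i-1}$ and $\min\{a_i,b_{i-1}\}$ are at most $H\sigma$.*

**Instances.** A location $x\in U_u$ is *isolated* if $x\in F_u$ and every other location of $U_u$ is at distance at least $b_u/2$ from it. All other locations are *live*. Each location outside $F_u$ is closer than $b_u/2$ to at most one member of $F_u$. Therefore at most $26t_u$ locations are live, where $t_u$ is the parameter of $u$.

Let $\Theta\ge1$ be a parameter. A node $v$ with source $u$ keeps one *instance* for each *scale* $r\in\{a_v,c_v\}$ with $0<r<\infty$. The instance consists of the weighted live locations of $U_u$, together with as many unit-weight *dummy* points as there are isolated locations. The distance between distinct live locations $x,y$ is

$$\min\{r\Theta,\ \max\{r/\Theta,\ \delta(x,y)\}\},$$

and each dummy is at distance $r\Theta$ from everything else. After rescaling, this is a metric with nonzero distances in $[1,\Theta^2]$.

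A copy of $\mathcal{A}$ runs on each instance. The *solution* $X\subseteq U_u$ of the instance consists of the live centers chosen by that copy and all isolated locations. Since dummies are interchangeable, a copy can be passed from one node to another with $O(t+1)$ updates, even though it holds about $k$ points.

**Lemma 3.** *All ready nodes and their instances can be maintained, from time $k$ on, using $O(\log n)$ copies of $\mathcal{A}$, each of total weight at most $2n$. Every update takes $O(\log n)$ calls to these copies and $O(k\log^2n)$ further time.*

An instance of the chain node $v_i$ with scale $r$ is *accurate* if $\sigma>0$ and

$$mA_{i-1}\le\sigma/K,\qquad b_{i-1}\ge K\sigma,\qquad K\sigma/\Theta\le r\le\Theta\sigma/K. \tag{2}$$

These conditions make merging harmless, force the isolated locations to be centers, and ensure that truncation does not affect the relevant distances.

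**Lemma 4.** *Let $X$ be the solution of an accurate instance of $v_i$. Then $|X|\le k$, and every location of $U_{i-1}$ is within distance $K\sigma/4$ of $X$. If $C\subseteq P$ contains a point within distance $2\sigma/K$ of each member of $X$, then $\mathrm{cost}(P,C)\le(\alpha+\epsilon)\mathrm{OPT}$.*

### 3.2 REMOVING ASPECT RATIO FROM THE UPDATE TIME

Algorithm 2 estimates $\sigma$ from the crossing point and stops at the first level with a scale near the estimate. At all earlier levels, merging happened far below $\sigma$ and isolation far above it.

---
**Algorithm 2** Select, with $\Theta=\Lambda^2$

1. If $|P|\le k$, return $P$.
2. Let $i^*$ be the first index with $b_{i^*}\le A_{i^*}$, and set $R=\max\{A_{i^*-1},b_{i^*}\}$.
3. Let $i$ be the first index in $[m]$ with $c_i\le\Lambda R$ or $a_i\ge R/\Lambda$.
4. Set $r=c_i$ if $c_i\le\Lambda R$, and $r=a_i$ otherwise. Let $X$ be the solution of the instance of $v_i$ with scale $r$.
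5. Return one point of $P$ below each member of $X$.
---

**Lemma 5.** *If $|P|>k$, the index and scale chosen by Algorithm 2 satisfy $mA_{i-1}\le\sigma/K$, $b_{i-1}\ge K\sigma$ and $\sigma/(H\Lambda)\le r\le H\Lambda\sigma$. In particular, the instance exists and is accurate.*

Step 5 takes $O(km\log n)$ time. Lemmas 3–5 therefore give the main theorem.

**Theorem 1.** *For every base algorithm $\mathcal{A}$, there is a fully dynamic $(\alpha+\epsilon)$-approximation for arbitrary metrics with update time*

$$O\big((T(2n,\Delta_0)+k\log n)\log n\big),\qquad \Delta_0=\Lambda^4=(n/\epsilon)^{O(1)}.$$

*It needs no bounds on the distances. If $\mathcal{A}$ is deterministic, has worst-case update time, or is correct against an adaptive adversary, then the new algorithm has the same property.*

For the last statement, note that the calls to each copy are a deterministic function of the updates to $P$ so far. All copies run in one metric space that is fixed in advance (see the proof of Lemma 3). If $\mathcal{A}$ can err, then here and below the guarantees hold whenever all copies are correct. This multiplies the failure probability by $O(\log n)$.

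Bateni et al. (2023, Theorem 1) maintain a $(2+\epsilon)$-approximation for $k$-center against an oblivious adversary in expected amortized time $O(\epsilon^{-1}(k+\log n)\log n\log\Delta)$. We use it as $\mathcal{A}$.

**Corollary 1.** *In any metric space, a $(2+\epsilon)$-approximation for $k$-center can be maintained against an oblivious adversary in expected amortized time $O(\epsilon^{-1}(k+\log n)\log^2n\log(n/\epsilon))$.*

### 3.3 REMOVING ASPECT RATIO FROM THE RECOURSE

Algorithm 2 may alternate between two large instances with unrelated solutions. To bound recourse, we arrange that replacing the chain beyond level $p$ changes only $O(t_p)$ centers. This needs two changes. An instance is kept until a much larger merging scale appears. Also, a merged location is represented by a point that the finer instance has already chosen as a center.

Call $j\in[m]$ a *jump* if $a_j>\Lambda A_{j-1}$. For a jump $j$, let $X_j\subseteq U_{j-1}$ be the solution of the instance of $v_j$ with scale $a_j$, whether or not it is accurate.

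We define a representative $\pi_i(x)\in P$ below each $x\in U_i$, starting with the identity map $\pi_0$. For $i\ge1$, let $j$ be the last jump with $j\le i$, and mark the locations of $U_{i-1}$ that are above a member of $X_j$. If there is no such jump, nothing is marked. Let $y$ be the marked child of $x$ with the smallest identifier, or the child with the smallest identifier if none is marked. Set $\pi_i(x)=\pi_{i-1}(y)$. Induction on $i$ gives two properties:

- **(R1)** The map $\pi_i$ is injective, and $\pi_i(U_i)\subseteq\pi_{i-1}(U_{i-1})$.
- **(R2)** If $j$ is the last jump with $j\le i$, and $x\in U_i$ is above a member of $X_j$, then $\pi_i(x)\in\pi_{j-1}(X_j)$.

---
**Algorithm 3** Stable-Select, with $\Theta=\Lambda^{3m+1}$

1. Let $q$ be the first index in $[m]$ with $b_q\le\Lambda^{2(m-q)}A_q$.
2. If $q$ is a jump:
   - Let $j$ be the first index with $c_j\le\Lambda b_q$, and let $X$ be the solution of the instance of $v_j$ with scale $c_j$.
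   - Let $Y\subseteq U_{q-1}$ consist of the locations above members of $X$. Add other locations of $U_{q-1}$, in order of identifier, until $|Y|=k$.
   - Return $\pi_{q-1}(Y)$.
3. If $A_{q-1}=0$, return $P$.
4. Let $j$ be the last jump with $j<q$. Return $\pi_{j-1}(X_j)$.
---

**Lemma 6.** *Algorithm 3 returns in step 3 exactly when $|P|\le k$. Otherwise it uses an accurate instance. It returns an $(\alpha+\epsilon)$-approximate solution in time $O(k\log^2n)$.*

**Lemma 7.** *The outputs of Algorithm 3 have amortized recourse $O((\rho(2n,\Theta^2)+1)\log n)$.*

Together with Lemma 3, these lemmas prove the second theorem.

**Theorem 2.** *Theorem 1 remains true with $\Delta_1=\Lambda^{6m+2}=(n/\epsilon)^{O(\log n)}$ in place of $\Delta_0$, and with the additional guarantee of amortized recourse $O((\rho(2n,\Delta_1)+1)\log n)$.*

Thus each factor $\log\Delta$ becomes $O(\log n\log(n/\epsilon))$. Bhattacharya et al. (2025a, Theorem 1.1 and the remarks after it) give a randomized $O(1)$-approximation for weighted $k$-median with amortized update time $k\cdot\mathrm{polylog}(n\Delta)$ and amortized recourse $O(\log^2\Delta)$. They give the same for weighted $k$-means, with recourse $\mathrm{polylog}(n\Delta)$.

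**Corollary 2.** *In any metric space, there are randomized fully dynamic $O(1)$-approximations for $k$-median and $k$-means with amortized update time $k\cdot\mathrm{polylog}(n)$ and amortized recourse $\mathrm{polylog}(n)$. For $k$-median the recourse is $O(\log^5n)$.*

### 3.4 PROBLEM-SPECIFIC EXTENSIONS

We next consider constraints in the style of Ding & Xu (2015).

**Definition 3.** *Count-constrained clustering.* Each point has a color in $[\Gamma]$. A solution chooses $k$ centers from $P$, with repetition allowed, and assigns all but at most $z$ points to them. Feasibility depends only on the number of points of each color in $P$ and in each cluster. The cost is an $\ell_p$ norm of the assignment distances.

This includes outliers, uniform soft capacities, lower bounds and group fairness. A weighted point now carries a vector of color counts. A solution is a table stating how many points of each color go from each location to each center. Bi-criteria algorithms are also allowed, provided that their relaxed constraints have the same form.

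Constraints can push the optimum far above the unconstrained scale. When this happens, a very small summary is already precise enough.

**Theorem 3.** *Consider a count-constrained problem with $k+z\le n$. Suppose that it has a dynamic $\alpha$-approximation $\mathcal{A}$ for weighted points, with update time $T$ and query time $Q$ at total weight $n$ and aspect ratio $\Lambda^6$. Suppose also that it has a static $\alpha$-approximation $\mathcal{B}$ that takes time $S$ on $10(k+z)$ weighted points of any aspect ratio. Then it has a dynamic $(\alpha+\epsilon)$-approximation for arbitrary metrics, with no additional constraint violation, with*

- *update time $O((T+(k+z)\log n+\Gamma)\log n)$, and*
- *query time $O(S+Q+(k+z)(\Gamma+\log^2n))$.*

For the $k$-center objective, any radius-guessing algorithm for weighted points gives such a $\mathcal{B}$, by binary search over the $O((k+z)^2)$ distances.

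Euclidean algorithms can have update time far below $k$, and they need Euclidean inputs. The next theorem serves them. It uses the floor function and Gaussian random variables.

**Theorem 4.** *Let $\mathcal{A}$ be a base algorithm that works only on subsets of the grid $[\Delta]^d$. Against an oblivious adversary, arbitrary points of $\mathbb{R}^d$ can be handled with update time*

$$O\big((T(2n,(nd/\epsilon)^{O(1)})+d\log n)\log n\big).$$

*At any given time, a solution can be reported in time $O(k(d+\log n)\log n)$, and it is $(\alpha+\epsilon)$-approximate with probability $1-O(n^{-2})$.*

For example, this removes $\Delta$ from the hashing-based Euclidean $k$-center algorithm of Bateni et al. (2023).

## 4 CONCLUSIONS AND DISCUSSIONS

A fully dynamic $k$-clustering algorithm may be designed for polynomial aspect ratio, or for quasi-polynomial aspect ratio if recourse matters. Dynamic multi-scaling then extends it to all metrics with a logarithmic number of calls per update.

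The results have some limits. Theorem 2 gives only amortized recourse, even if $\mathcal{A}$ has a worst-case recourse bound, and we do not know whether it holds with polynomial $\Delta_1$. Theorems 3 and 4 do not bound recourse. Individual and proportional fairness depend on distances, so Definition 3 does not cover them.

# A APPENDIX: EARLIER WORK AND MISSING PROOFS

## A.1 EXISTING ALGORITHMS FOR FULLY DYNAMIC CLUSTERING

**$k$-center.** Chan et al. (2018) obtained ratio $2+\epsilon$ with update time $O(\epsilon^{-1}k^2\log\Delta)$, and Bateni et al. (2023) made the dependence on $k$ linear. Gan & Golin (2023) point to the dependence on $\Delta$ as a limitation of their algorithms for low dimensions. Bounds free of $\Delta$ are known for larger constant ratios: see Theorems 1.3–1.5 of Grilnberger & Skarlatos (2026). We know of no earlier general-metric algorithm with ratio $2+\epsilon$ and update time $\mathrm{poly}(k,\log n)$ for unrestricted $\Delta$.

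**$k$-median and $k$-means.** One can maintain a small summary (Henzinger & Kale, 2020; Bhattacharya et al., 2023) and cluster it again after each update. This takes roughly $k^2$ time and may replace every center. The algorithms with near-linear update time in $k$ and polylogarithmic recourse have recourse $O(\log^2\Delta)$ amortized (Bhattacharya et al., 2025a) or $O(\log^3\Delta)$ in the worst case (Fan, 2026). The Euclidean algorithm of Bhattacharya et al. (2025b) assumes $\Delta\le\mathrm{poly}(n)$.

**Techniques.** Given a rough estimate of the optimum, it is standard in static clustering to contract short distances and truncate long ones (see, e.g., Draganov et al., 2024; Driemel et al., 2026). Merging close points and setting aside isolated ones is the net-and-prune principle of Har-Peled & Raichel (2015). Shrinking an instance to size $O(t)$ for a window of $t$ updates parallels Eppstein (1994), where the updates are known in advance.

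Nested sets of size $k+s$ that are rebuilt every $s$ updates, and the charging of recourse to these rebuilds, are due to Bhattacharya et al. (2024). Their approximation ratio grows with the number of levels. Our hierarchy only locates a scale and supplies an almost lossless instance for it. The splitting into blocks follows Guha et al. (2003), and rebuilding in the background follows Overmars & van Leeuwen (1981).

## A.2 MISSING PROOFS IN DYNAMIC MULTI-SCALING

**Proof of Lemma 1.** We use induction on the level. If $k>4t$, then $g=1$, and the number of infinite keys is at most $\max\{1,|F_u|\}\le k-4t$. Hence $F_u\subseteq F_v$ at birth, and $c_v<\infty$. If $k\le4t$, then $F_u=\emptyset$, and there are at most $g\le t$ infinite keys. In both cases $U_v$ contains every location with infinite key, so $a_v<\infty$. Keys are nonincreasing within each block, so $U_v$ meets each block in a prefix.

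We use the following observation twice. Two locations of the same block whose keys are both at least $\kappa$ have distance at least $\min\{\kappa,b_u\}$. Indeed, either both lie in $F_u$, or the key of the later one is at most their distance.

*Item 1.* At birth, $|U_v|\le k+5t$ and $|U_v\setminus F_v|\le9t$. At most $4t$ locations are added later. The observation with $\kappa=c_v$ gives the separation of $F_v$. If $c_v>0$ and $k>4t$, then $|F_v|=k-4t$ at birth, and at most $4t$ members are removed. If $k\le4t$, the lower bound is trivial.

*Item 2.* In each block, the first location outside $U_v$ is a farthest one from the retained prefix, and its key is at most $a_v$. This bounds the distance to every child. The comparison of $a_v$ and $c_v$ follows from the sorted order.

*Item 3.* For the lower bound, suppose that $a_v>0$. Then $x_1,\dots,x_{k+5t+1}$ exist and have keys at least $a_v$. At least $k+t+1>gk$ of them are still in $U_u$, so $k+1$ of them share a block. The observation gives $\sigma(U_u)\ge\min\{a_v,b_u\}$.

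For the upper bound, suppose that $k>4t$. The locations present at time $\tau$ are covered by at most $k-4t$ balls of radius $c_v$, and at most $4t$ locations arrive later. So $U_u$ is covered by $k$ sets of diameter at most $2c_v$. ∎

**Proof of Lemma 2.** Sending each child to the location above it maps $U_{l-1}$ onto $U_l$ and moves each location by at most $a_l$. Distinct locations of $U_l$ have distinct children, and locations more than $2a_l$ apart have distinct images. Hence

$$|\sigma(U_l)-\sigma(U_{l-1})|\le2a_l. \tag{3}$$

Choose $l\le i$ with $c_l=b_i$. By (3) and Lemma 1,

$$\sigma\le\sigma(U_{l-1})+2(l-1)A_{i-1}\le2b_i+2(m-1)A_{i-1}\le H\max\{A_{i-1},b_i\}.$$

Now suppose that $A_{i-1}<b_{i-1}$. For $l<i$ we have $a_l<b_{l-1}$, so Lemma 1 gives $a_l\le\sigma(U_{l-1})$. Then (3) gives $\sigma(U_l)\le3\sigma(U_{l-1})$. Thus $\sigma(U_l)\le H\sigma$ for all $l<i$. It follows that $A_{i-1}\le H\sigma$ and that $\min\{a_i,b_{i-1}\}\le\sigma(U_{i-1})\le H\sigma$. ∎

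**Proof of Lemma 3.** Each node stores its locations, weights and child relation in persistent balanced search trees. Its earlier states therefore stay readable while it changes. Let a *unit* of work be $O(k\log n)$ time and $O(1)$ calls to $\mathcal{A}$. Consider a node with parameter $t$ and source $u$, so that $t_u=\max\{2t,1\}$.

*Construction.* If $t\le k$, there is one block. It has $O(k)$ locations, of which $O(t+1)$ lie outside $F_u$. Algorithm 1 needs only the distances that involve the latter. If $t>k$, there are $O(t/k)$ blocks of size $O(k)$, and each takes $O(k^2)$ time. In both cases Algorithm 1 takes $O(t+1)$ units. Within the same bound we count, for each member of $F_u$, the other locations closer to it than $b_u/2$. These counters identify the isolated locations.

*Loading and unloading.* An idle copy of $\mathcal{A}$ holds $k$ dummies. If the node has an instance, then $a_v>0$ or $0<c_v<\infty$. Hence $|U_u|>k-4t$ at birth, and $|U_u|>k-8t$ throughout. The number of isolated locations therefore stays between $k-8t-26t_u$ and $k$.

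To load an instance into an idle copy, we delete $O(t+1)$ dummies and insert $O(t+1)$ live locations. Returning the copy to its idle state has the same cost. Its total weight never exceeds $n+k\le2n$.

*Updates.* An update changes the weight or the existence of one location of $U_u$ and of one location of $U_v$. It changes at most one counter, which we find by scanning $F_u$. So each instance changes in $O(1)$ points, where a weight change counts as a deletion and an insertion. This is one unit.

*Scheduling.* For $t\ge1$, the construction, the loading and the first $t$ updates amount to $O(t)$ units. We perform them in order, at a sufficiently large constant number of units per step, and finish by time $\tau+t$. Unloading is spread over the $t$ steps after time $\tau+4t$. For $t=0$, all the work takes $O(1)$ units and is done at once.

Each level has $O(1)$ nodes in progress at any time, so it needs $O(1)$ copies and $O(1)$ units per step. Inserting the initial dummies takes $O(k\log n)$ calls. We put this work first and raise the rate by a constant factor, which clears the backlog by time $k$. Until then $|P|\le k$, and $P$ itself is an optimal solution.

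Finally, all copies can run in one fixed metric space. Its elements are the dummies and the pairs $(x,r)$, where $x$ is a point with an identifier and $r>0$. Distinct pairs with the same $r$ have the truncated distance of Section 3.1 multiplied by $\Theta/r$. All other nonzero distances equal $\Theta^2$. ∎

**Proof of Lemma 4.** Put $\eta=\sigma/K$. By (2), every point is within $\eta$ of the location above it in $U_{i-1}$, and we have $r/\Theta\le\eta$ and $r\Theta\ge K\sigma$.

Let $C^*$ be optimal for $P$, and let $Y\subseteq U_{i-1}$ consist of the locations above its members. If $x\in U_{i-1}$ is above $p\in P$, then (1) gives

$$\delta(x,Y)\le\delta(p,C^*)+2\eta\le n\sigma+2\eta<K\sigma/2.$$

An isolated location is at distance at least $K\sigma/2$ from all others. So $Y$ contains every isolated location, and each live location has a live nearest member of $Y$. Replace the isolated members of $Y$ by the dummies. This gives a solution of the instance with cost at most $\mathrm{OPT}+3n\eta$, because truncation increases a distance by at most $\eta$.

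The solution of $\mathcal{A}$ therefore has cost at most

$$V=\alpha(\mathrm{OPT}+3n\eta)\le2\alpha n\sigma\le K\sigma/8<r\Theta.$$

Since $f\ge\|\cdot\|_\infty$, no point is served at distance $r\Theta$. Thus every dummy is a center, which gives $|X|\le k$. Every live location is served by a live center, and their true distance is at most their distance in the instance. Hence $\mathrm{cost}(U_{i-1},X)\le V$, which also gives the covering claim.

Passing from locations to points, and from $X$ to $C$, adds at most $3\eta$ to each entry. By (1),

$$\mathrm{cost}(P,C)\le V+3n\eta\le\alpha\,\mathrm{OPT}+6\alpha n\eta\le\alpha\,\mathrm{OPT}+\tfrac38\epsilon\sigma\le(\alpha+\epsilon)\mathrm{OPT}.\qquad∎$$

## A.3 MISSING PROOFS FOR UPDATE TIME AND RECOURSE

**Proof of Lemma 5.** We have $\sigma>0$ and $A_{i^*-1}<b_{i^*-1}$. Lemma 2 gives $\sigma\le HR$ and $A_{i^*-1}\le H\sigma$. If $R>A_{i^*-1}$, then $R=b_{i^*}\le A_{i^*}$, which forces $R\le a_{i^*}$. In that case $R\le\min\{a_{i^*},b_{i^*-1}\}\le H\sigma$. So in all cases

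$$\sigma/H\le R\le H\sigma.$$

The index $i$ exists because $b_{i^*}\le R$. Its minimality gives

$$A_{i-1}<R/\Lambda\le\sigma/(KH),\qquad b_{i-1}>\Lambda R\ge KH\sigma.$$

These inequalities imply the first two claims. They also show that both parts of Lemma 2 apply to $i$.

If $r=c_i$, then $r\le\Lambda R\le H\Lambda\sigma$. Since $HA_{i-1}<\sigma$, Lemma 2 gives $r\ge b_i\ge\sigma/H$. If instead $r=a_i$, then $r\ge R/\Lambda\ge\sigma/(H\Lambda)$. Since $b_{i-1}>H\sigma$, Lemma 2 gives $r\le H\sigma$. Accuracy follows from $\Theta/K\ge H\Lambda$. ∎

**Proof of Lemma 6.** The index $q$ exists because $b_m\le A_m$. By its minimality, or by $b_0=\infty$ if $q=1$,

$$b_{q-1}>\Lambda^{2(m-q)+2}A_{q-1}. \tag{4}$$

So both parts of Lemma 2 apply to $q$. Note also that $\Theta/K\ge H\Lambda^{3m}$.

*Case 1: $q$ is a jump.* Let $\ell=\min\{a_q,b_{q-1}\}$. By (4) and Lemma 2,

$$\Lambda A_{q-1}<\ell\le H\sigma.$$

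In particular, $\sigma>0$ and $mA_{q-1}\le\sigma/K$. Since $c_q\ge a_q=A_q$, we have $\ell\le b_q\le\Lambda^{2m}\ell$. Lemma 2 then gives $\sigma\le Hb_q$.

The index $j$ in step 2 is at most $q$. It satisfies $b_{j-1}>\Lambda b_q\ge K\sigma$ and

$$\sigma/H\le b_q\le c_j\le\Lambda b_q\le H\Lambda^{2m+1}\sigma.$$

Hence the instance exists and is accurate. By Lemma 1, $\sigma(U_{q-1})\ge\ell>0$, so $|U_{q-1}|>k$ and $Y$ can be completed. Each member of $X$ is within $2mA_{q-1}\le2\sigma/K$ of the output, and Lemma 4 applies.

*Case 2: $q$ is not a jump.* Then $A_q\le\Lambda A_{q-1}$. By Lemma 2 and (4),

$$\sigma\le H\Lambda^{2(m-q)+1}A_{q-1}<Hb_{q-1}/\Lambda\le b_{q-1}/K. \tag{5}$$

If $A_{q-1}=0$, then $\sigma=0$, so $|P|\le k$ and $P$ is optimal.

Otherwise there is a jump before $q$, and the last one, $j$, satisfies $a_j\le A_{q-1}\le\Lambda^ma_j$. Lemma 2 and (5) give $0<a_j\le H\sigma$ and $\sigma\le H\Lambda^{3m}a_j$. Moreover,

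$$mA_{j-1}<ma_j/\Lambda\le\sigma/K,\qquad b_{j-1}\ge b_{q-1}>K\sigma.$$

So the instance with scale $a_j$ is accurate. Each member of $X_j$ is within $\sigma/K$ of its representative, and Lemma 4 applies.

*Time.* Each $X_j$ has at most $2k$ members. We compute the marks level by level, in $O(k\log n)$ time per level. Each of the at most $k$ required representatives is then found in $O(m\log n)$ time. ∎

**Proof of Lemma 7.** We first show that at any time the output $C$ satisfies

$$|C\,\triangle\,\pi_p(U_p)|\le51t_p\qquad\text{for every }p<q. \tag{6}$$

Suppose that the algorithm returns in step 3. Then $a_1=\dots=a_{q-1}=0$. Distinct points have positive keys, so by induction these levels merge nothing, and $C=P=\pi_p(U_p)$.

In the other cases, it suffices to show that

$$|C\cap\pi_{q-1}(U_{q-1})|\ge k-21t_{q-1}. \tag{7}$$

Indeed, (R1) then gives $|C\cap\pi_p(U_p)|\ge k-21t_p$, and (6) follows from $|C|\le k$ and $|U_p|\le k+9t_p$. For step 2, inequality (7) is immediate.

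For step 4, inequality (4) gives $c_{q-1}\ge b_{q-1}>0$. By Lemma 1, the number of isolated locations in $U_{q-1}$ is at least

$$|F_{q-1}|-|U_{q-1}\setminus F_{q-1}|\ge k-21t_{q-1}.$$

Let $x$ be one of them, and let $y\in U_{j-1}$ be below $x$. By Lemma 4, some $y'\in X_j$ is within $K\sigma/4$ of $y$. Let $x'\in U_{q-1}$ be above $y'$. By (4) and (5),

$$\delta(x,x')\le K\sigma/4+2mA_{q-1}<b_{q-1}/2.$$

Since $x$ is isolated, $x'=x$. Now (R2) gives $\pi_{q-1}(x)\in C$. This proves (7) and hence (6).

*One update.* Compare times $s-1$ and $s$. Let $p<m$ be the largest level at which the two chains have the same node. They then share $v_0,\dots,v_p$. Let $Z_s$ be one plus the total number of changes, in this step, to the solutions of the instances of these nodes.

For $i\le p$, the value $\pi_i(x)$ depends only on the locations below $x$ and on their membership in the sets $X_j$ with $j\le i$. The updated point, and each changed member of a solution, is below only one location of $U_i$. So $\pi_i$ changes at $O(Z_s)$ locations.

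Suppose that $q\le p$ at one of the two times. The choice of $q$, of the returning step and of $j$ depends only on the fixed numbers of $v_1,\dots,v_q$. It is therefore the same at both times. The set $Y$, $P$ or $X_j$ used by that step changes in $O(Z_s)$ members. For $Y$ this uses the fact that it is completed in a fixed order. The recourse is thus $O(Z_s)$.

Otherwise $q>p$ at both times. Applying (6) at both times bounds the recourse by $O(t_p+Z_s)$. We charge the term $O(t_p)$ to the change of the chain node on level $p+1$.

*Summation.* Consider the first $N$ updates. If $N\le k$, the output is always $P$, so assume that $N>k$. The copies of $\mathcal{A}$ receive $O(N\log n)$ calls, and the set of isolated locations of each instance changes in $O(1)$ members per step. Hence

$$\sum_{s\le N}Z_s=O\big((\rho(2n,\Theta^2)+1)N\log n\big).$$

Level $m$ is charged $O(1)$ per step. Now take a level with parameter $t\ge1$. A younger node never has an older source, so the birth time of the chain node on this level is nondecreasing in $s$. This birth time is a multiple of $t$ in $[-4t,N]$, so the node changes at most $N/t+5$ times.

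If $t\le N$, the total charge to the level is $O(N)$. If $t>N$, there are $O(1)$ such steps, and each has recourse at most $2N$ because $|P|\le N$. Summing over the $m$ levels completes the proof. ∎

## A.4 ALGORITHMS FOR COUNT-CONSTRAINED CLUSTERING

**Proof of Theorem 3.** Build the hierarchy with $k'=k+z$ in place of $k$, and define $\sigma$ using $k'$. Lemmas 1, 2 and 5 do not involve the objective, so they still hold. Among any $k'+1$ points, at least $k+1$ are assigned, and two of them share a center. Hence $\sigma\le2\,\mathrm{OPT}$.

Let $h$ be the last level with $t_h\ge k'/4$. Then $t_h\le k'$ and $|U_h|\le10k'$. On levels up to $h$ we have $F=\emptyset$ and $b=\infty$. Lemma 2 with $i=h+1$ therefore gives $A_h\le H\sigma$.

Only nodes on levels $1,\dots,h$ keep instances, with $\Theta=\Lambda^3$. All their locations are live, so there are no dummies and idle copies are empty. An instance of a node with parameter $t$ has $O(t)$ locations. The proof of Lemma 3 gives the update time, with $O(\Gamma)$ extra time per unit for the color counts.

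On a query to a feasible input, we compute up to two candidates:

- We run $\mathcal{B}$ on $U_h$.
- If $|P|>k'$ and Algorithm 2 chooses an index $i\le h$, we query $\mathcal{A}$ on the chosen instance, whose locations are $U_{i-1}$.

Moving every point and center by at most $e$ preserves all counts, and it changes the cost by at most $2ne$. So a solution on $U_l$ gives a solution on $P$ by replacing each center with a point below it. The cost of the latter is at most

$$W=(\text{cost on }U_l\text{ under }\delta)+2nmA_l.$$

We return the candidate with the smaller $W$. This takes the stated query time. It remains to show that some candidate has $W\le(\alpha+\epsilon)\mathrm{OPT}$.

If $mA_h\le2\,\mathrm{OPT}/K$, the candidate of $\mathcal{B}$ has

$$W\le\alpha\,\mathrm{OPT}+4\alpha nmA_h\le(\alpha+\epsilon)\mathrm{OPT}.$$

Otherwise $\mathrm{OPT}<KmA_h/2\le\Lambda\sigma/2$, and in particular $\sigma>0$. By Lemma 5,

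$$mA_{i-1}\le\sigma/K\le2\,\mathrm{OPT}/K<mA_h.$$

Hence $i\le h$, and the second candidate exists. Lemma 5 also gives $r/\Theta\le\sigma/K$ and $r\Theta\ge K\Lambda\sigma$. The cost of this candidate in the instance is at most

$$\alpha(\mathrm{OPT}+3n\sigma/K)\le\alpha\Lambda\sigma<r\Theta.$$

So it uses no distance that was truncated from above, and its cost under $\delta$ is no larger. Thus $W\le\alpha\,\mathrm{OPT}+5\alpha n\sigma/K\le(\alpha+\epsilon)\mathrm{OPT}$. ∎

# B THE EXTENSION TO EUCLIDEAN SPACE

**Proof of Theorem 4.** We run the hierarchy on a random line and build the instances from the original coordinates.

*Projection.* Draw a standard Gaussian vector $\xi\in\mathbb{R}^d$, and let $\tilde\delta(x,y)=|\langle\xi,x-y\rangle|$. Run the hierarchy and Algorithm 2 with $\tilde\delta$. Use $\tilde K=n^5K$ in place of $K$, also in the definitions of $\Lambda$ and $\Theta$.

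Fix a time $s$. Every location on the chain belonged to $P$ at some time in $[s-4t_1,s]$. There are $O(n)$ such points, and they do not depend on $\xi$. With probability $1-O(n^{-2})$, all pairs of them satisfy

$$n^{-4}\delta\le\tilde\delta\le n\delta.$$

Assume this event. The value $\tilde\sigma$ defined by $\tilde\delta$ then lies in $[n^{-4}\sigma,n\sigma]$. If $|P|>k$, Lemma 5 gives the following for the chosen instance, in true distances:

- Every point is within $n^4\tilde\sigma/\tilde K\le\sigma/K$ of its location.
- Every isolated location is at least $\tilde K\tilde\sigma/(2n)\ge K\sigma/2$ from all other locations.
- We have $r/\Theta\le\sigma/K$ and $r\Theta\ge K\sigma$.

These are the consequences of accuracy that the proof of Lemma 4 uses.

*Grid instances.* For each instance, draw an independent, uniformly shifted grid of side $D=dn^4r\Theta$. Put $\gamma=r/(d\Theta)$, so that $D/\gamma$ is an integer. Give each dummy, and each cell that contains a live location, its own slot $\nu\in[2n]$. Slots are recycled when they become empty.

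A live location $x$, in a cell with lowest corner $o$ and slot $\nu$, is sent to

$$\lfloor(x-o)/\gamma\rfloor+(1,\dots,1)+3\nu(D/\gamma)e_1.$$

A dummy is placed in the same way, with $x-o=0$. Locations with the same image form one weighted point, and a center at that point is mapped back to any one of them. All coordinates are positive integers of size $(nd/\epsilon)^{O(1)}$.

Measure grid distances in units of $\gamma$. Within a cell they differ from the true distances by at most $\gamma\sqrt d\le r/\Theta$. Between different slots they exceed $r\Theta$. The grid separates a pair at distance at most $r\Theta$ with probability at most $n^{-4}$. The choice of instance does not depend on the shifts. So with probability at least $1-n^{-2}$, no such pair of live locations is separated in the chosen instance.

The proof of Lemma 4 now applies with one change: the true distance from a live location to its center may exceed the instance distance by $\eta$. The final bound becomes $\alpha\,\mathrm{OPT}+7\alpha n\eta$, which is still at most $(\alpha+\epsilon)\mathrm{OPT}$.

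*Time.* It remains to reduce a unit in the proof of Lemma 3 to $O(d\log n)$ time and $O(1)$ calls. Store $U_v$, $F_v$ and $U_v\setminus F_v$ in persistent trees ordered along the line. A new node shares the trees of its source and changes only $O(t+1)$ records, because at most $9t_u$ locations are merged and at most $13t_u$ join $F_v$. The child relation is stored only where it differs from the identity.

In the farthest-first step, the listed locations of a block cut the line into intervals. For each interval that contains unlisted locations, a farthest one is found by binary search. We keep these candidates in a priority queue. Listing a location splits one interval, so it costs $O(\log n)$ time. The members of $F_u$ are accessed only through predecessor and successor searches. Such searches also find the nearest retained locations and the counters that an update changes.

Projections, cell lookups and grid-point lookups take $O(d\log n)$ time each. This gives the update time. To report a solution, we list the isolated locations and the live centers, and descend from each of them to a point of $P$. This takes $O(k(d+\log n)\log n)$ time. ∎
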